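# A converse convergence theorem for a family of conjugate gradient methods for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Sun and Wang proved that every member of a family of conjugate gradient projection methods solves a continuous equation $F(x)=0$ in $R^n$ under the Minty inequality. We prove a converse for individual mappings. Suppose that $n\ge2$, that $F$ has at most countably many zeros, and that its Jacobian at a zero $x^*$ is nonderogatory with positive definite symmetric part. If the Minty inequality for $x^*$ fails at even one point, then some member of the family cycles near $x^*$. For every sufficiently small initial step-size, the radius of guaranteed convergence is then of exact order $1/t$ as $t\to\infty$, where $t$ is the constant in the bound on the conjugate parameter. For general sufficient descent directions, the assumption on the Jacobian can be replaced in the converse by strictness of the Minty inequality near $x^*$. The cycles use specially chosen directions and a small line search constant.

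**MSC:** 65H10; 47J25; 90C33

**Keywords:** nonlinear equations; conjugate gradient method; projection method; Minty condition; cycling

## 1 Introduction

We study the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuous. Projection methods of the type used by Solodov and Svaiter [1, 2] find a trial point $y$ by a line search and project the current iterate onto

$$H(y)=\{x\in R^n\mid \langle F(y),x-y\rangle\le0\}.$$

A solution $x^*$ lies in all these sets exactly when it satisfies the Minty inequality

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in R^n. \tag{1.2}$$

Feng et al. [3] combined this projection with a conjugate gradient direction $d_k$ whose parameter $\beta_k$ is restricted only by

$$|\beta_k|\le t\frac{\|F(x_k)\|}{\|d_{k-1}\|}.$$

Assuming (1.2) for the solutions, they proved global convergence without Lipschitz continuity. Their theorem covers every $t>0$, every admissible sequence $\{\beta_k\}$ and all line search parameters. Later, Ibrahim et al. [4] and Hamiss et al. [5] treated other directions without Lipschitz continuity, under pseudo-monotonicity and monotonicity respectively. Both properties imply (1.2). Frameworks for monotone equations with general safeguarded directions are described in [6, 7].

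It is natural to ask whether (1.2) can be weakened. For suitably tuned extragradient methods and Lipschitz mappings it can: Diakonikolas et al. [8] and Pethick et al. [9] allow a small negative multiple of $\|F(y)\|^2$ on its right-hand side. In the other direction, Gorbunov et al. [10] gave non-monotone mappings on which the extragradient method fails, and Goujaud et al. [11] used cycles systematically to disprove worst-case convergence. These negative results construct a bad problem for a given method. They do not decide what happens on the other problems that violate the hypothesis.

In this paper the mapping is given, and we construct a member of the family that cycles on it. Let $n\ge2$, let $F$ have at most countably many zeros, and suppose that (1.2) fails for a zero $x^*$.

- If the inequality in (1.2) is strict in a punctured neighborhood of $x^*$, then the projection method with general sufficient descent directions has cycles of period two arbitrarily close to $x^*$, for suitable parameters (Theorem 2.1).
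- If $F$ has at $x^*$ a nonderogatory Jacobian with positive definite symmetric part, then the algorithm of [3] itself has a cycle within distance $O(1/t)$ of $x^*$. This holds for every small initial step-size, all large $t$ and all small line search constants (Theorem 2.2). The order $1/t$ is sharp (Corollary 2.1).

Hence, among mappings with such a Jacobian and countably many zeros, the convergence of the whole family cannot be extended to a single one that violates (1.2). The size and the location of the violation are irrelevant. We know of no earlier converse of this kind.

The main difficulty is that the algorithm has one free scalar per iteration, whereas its direction must be aimed exactly at a point of $R^n$. The interpretation of a Krylov space as a controllable subspace is classical; see [12] for a recent account. What we need is a version for a two-term recurrence in which the direction also affects the iterates.

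Section 2 states the algorithm and proves the converse theorems. Section 3 gives examples and examines the assumptions. Section 4 concludes the paper.

## 2 Algorithm and cycling analysis

Throughout this section, $F$ is continuous and $x^*$ is a zero of $F$. After a translation, we take $x^*=0$. We use the following assumptions.

**(A1)** $n\ge2$, and $F$ has at most countably many zeros.

**(A2)** There is $r_0>0$ such that $\langle F(x),x\rangle>0$ for $0<\|x\|\le r_0$.

**(A3)** $F$ is differentiable at $0$, its Jacobian $A$ there is nonderogatory, and $A+A^\top$ is positive definite.

A matrix is nonderogatory if its minimal polynomial has degree $n$. Such matrices form an open dense set, which contains all matrices with distinct eigenvalues. Assumption (A3) implies (A2) and requires no differentiability away from the solution.

The following is the method of [3] for the unconstrained problem. We write $h$ for the initial step-size, which is called $\beta$ there.

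**Algorithm 2.1**

*Step 0.* Choose $x_0\in R^n$, $\rho\in(0,1)$ and $\sigma,t,h>0$. Put $k=0$.

*Step 1.* If $F(x_k)=0$, stop.

*Step 2.* If $k=0$, put $d_0=-F(x_0)$. Otherwise choose $\beta_k$ with

$$|\beta_k|\,\|d_{k-1}\|\le t\|F(x_k)\| \tag{2.1}$$

and put

$$d_k=-\Bigl(1+\beta_k\frac{\langle F(x_k),d_{k-1}\rangle}{\|F(x_k)\|^2}\Bigr)F(x_k)+\beta_kd_{k-1}. \tag{2.2}$$

*Step 3.* Put $y_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{h,h\rho,h\rho^2,\dots\}$ with

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{2.3}$$

*Step 4.* Project $x_k$ onto $H(y_k)$:

$$x_{k+1}=x_k-\xi_kF(y_k),\qquad \xi_k=\frac{\langle F(y_k),x_k-y_k\rangle}{\|F(y_k)\|^2}. \tag{2.4}$$

Increase $k$ by one and return to Step 1.

In [3], the point (2.4) is projected onto $H(y_k)$ once more, which does not change it. The directions satisfy

$$\langle F(x_k),d_k\rangle=-\|F(x_k)\|^2, \tag{2.5}$$

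$$\|F(x_k)\|\le\|d_k\|\le(1+2t)\|F(x_k)\|. \tag{2.6}$$

These are the only properties of the directions used in the convergence proof of [3]. By the *relaxed algorithm* we mean the method in which every $d_k$, $k\ge0$, may be any vector satisfying (2.5) and (2.6).

A *run* is a sequence generated by some admissible choices. It is *successful* if it stops or if $F(x_k)\to0$. A *cycle* is an infinite periodic run. The residual of a cycle is bounded away from zero, so a cycle never passes a stopping test with a small tolerance.

We shall recognize directions of Algorithm 2.1 as follows. Suppose that (2.5) holds and that

$$d_k=aF(x_k)+v,\qquad a\in R,\quad v\in\operatorname{span}\{d_{k-1}\},\quad \|v\|\le t\|F(x_k)\|. \tag{2.7}$$

Write $v=\beta_kd_{k-1}$. Then (2.1) holds, and (2.5) forces $a$ to be the coefficient in (2.2). Thus $d_k$ is admissible.

The first lemma is the argument of [3, Theorem 2.1], restricted to a ball.

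**Lemma 2.1** *Suppose that $\langle F(y),y\rangle\ge0$ for $\|y\|\le r_1$, where $0<r_1\le\infty$. If $0<r<\infty$ and*

$$r+h(1+2t)\max_{\|x\|\le r}\|F(x)\|\le r_1,$$

*then every run of the relaxed algorithm with $\|x_0\|\le r$ is successful.*

*Proof* Consider an infinite run. If $\|x_k\|\le r$, then $\|y_k\|\le r_1$ by (2.6), so $0\in H(y_k)$. From (2.3) and (2.4),

$$\|x_{k+1}\|^2\le\|x_k\|^2-\|x_{k+1}-x_k\|^2\le\|x_k\|^2-\frac{\sigma^2\alpha_k^4\|d_k\|^4}{\|F(y_k)\|^2}.$$

By induction, $\|x_k\|\le r$ for all $k$. Hence $\{d_k\}$ and $\{F(y_k)\}$ are bounded, and $\alpha_k\|d_k\|\to0$.

Suppose that $\|F(x_k)\|$ is bounded away from zero on a subsequence. There $\alpha_k\to0$, so eventually $\alpha_k/\rho$ is rejected:

$$-\langle F(x_k+\rho^{-1}\alpha_kd_k),d_k\rangle<\sigma\rho^{-1}\alpha_k\|d_k\|^2.$$

The right-hand side tends to zero. By (2.5) and uniform continuity on bounded sets, the left-hand side is $\|F(x_k)\|^2+o(1)$. This is a contradiction. □

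Next we show that any violation of (1.2) produces half-spaces that miss the solution by every sufficiently small distance.

**Lemma 2.2** *Assume (A1) and (A2), and suppose that (1.2) fails. Outside any given finite union of lines through the origin, there is a point $\bar y\ne0$ with $F(\bar y)\ne0$ such that*

$$u=-F(\bar y)/\|F(\bar y)\|$$

*is orthogonal to $\bar y$ and the following holds. For all small $s>0$ there are points $y(s)$ with $F(y(s))\ne0$ such that $y(s)\to\bar y$ as $s\to0$ and*

$$\langle u(s),y(s)\rangle=s,\qquad\text{where }u(s)=-F(y(s))/\|F(y(s))\|.$$

*In particular, $u(s)\to u$ and $H(y(s))=\{x\mid\langle u(s),x\rangle\ge s\}$.*

*Proof* The set $U=\{y\mid\langle F(y),y\rangle<0\}$ is open and nonempty, and it misses a neighborhood of $0$. Since $n\ge2$, uncountably many rays from $0$ meet $U$. Each of them meets $\partial U$ at a nonzero point. By (A1), we can therefore choose $\bar y\in\partial U$ outside the given lines with $F(\bar y)\ne0$. Continuity gives $\langle F(\bar y),\bar y\rangle=0$.

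On a small closed ball centered at $\bar y$, the function $\psi(y)=-\langle F(y),y\rangle/\|F(y)\|$ is continuous. It vanishes at $\bar y$ and is positive at points arbitrarily close to $\bar y$. So it takes all sufficiently small positive values on every smaller concentric ball. Let $y(s)$ be a point nearest to $\bar y$ among the points of the ball with $\psi=s$. □

**Theorem 2.1** *Assume (A1) and (A2). All runs of the relaxed algorithm, for all parameters, are successful if and only if (1.2) holds. If (1.2) fails, then every neighborhood of the solution contains a cycle of period two for suitable $h,t,\sigma$ and any $\rho$.*

*Proof* Sufficiency is Lemma 2.1 with $r_1=\infty$. Suppose that (1.2) fails, fix $r\in(0,r_0]$, and use the notation of Lemma 2.2. For $F(x)\ne0$, put

$$a(x,y)=\frac{\langle F(x),x-y\rangle}{\|F(x)\|^2}.$$

If $a(x,y)=h>0$, then $d=(y-x)/h$ satisfies (2.5) at $x$, and its first trial point is $y$. Let $p=r\bar y/(2\|\bar y\|)$. By (A2),

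$$a(p,\bar y)-a(p,0)<0<a(-p,\bar y)-a(-p,0). \tag{2.8}$$

Let $s\in(0,r/2)$ be small. By (A2) and compactness, there is $\delta\in(0,s)$ such that

$$\langle F(x),x-z\rangle>0\quad\text{whenever }s\le\|x\|\le r\text{ and }\|z\|\le\delta. \tag{2.9}$$

For small $\lambda>0$, we have $\langle F(z)-\lambda u(s),z\rangle>0$ on the sphere $\|z\|=\delta$. Brouwer's theorem then gives $z$ with $\|z\|\le\delta$ and $F(z)=\lambda u(s)$. Since $z\ne0$, (A2) shows that $\zeta=\langle u(s),z\rangle$ lies in $(0,s)$. Thus

$$H(z)=\{x\mid\langle u(s),x\rangle\le\zeta\}$$

is disjoint from $H(y(s))$.

Let $p_s$ be the orthogonal projection of $p$ onto $u(s)^\perp$. For $\mu\in[-1,1]$, put

$$x(\mu)=\mu p_s+su(s),\qquad x'(\mu)=\mu p_s+\zeta u(s).$$

These points are nonzero and have norm at most $r$. Therefore

$$\varphi(\mu)=a(x'(\mu),y(s))-a(x(\mu),z)$$

is continuous. As $s\to0$, the values $\varphi(1)$ and $\varphi(-1)$ tend to the two differences in (2.8). So, for small $s$, the function $\varphi$ has a zero $\mu$. Write $x=x(\mu)$ and $x'=x'(\mu)$, and put

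$$h=a(x,z)=a(x',y(s)).$$

This number is positive by (2.9).

Use the direction $(z-x)/h$ at $x$ and the direction $(y(s)-x')/h$ at $x'$. Both satisfy (2.5), and both satisfy (2.6) for large $t$. Moreover,

$$\langle F(z),x-z\rangle=\lambda(s-\zeta)>0,\qquad \langle F(y(s)),x'-y(s)\rangle=\|F(y(s))\|(s-\zeta)>0.$$

Hence both first trial points are accepted when $\sigma$ is small. The projection of $x$ onto $H(z)$ is $x'$, and the projection of $x'$ onto $H(y(s))$ is $x$. □

The directions in this proof need not have the form (2.2). To treat Algorithm 2.1, we build a prescribed direction over many short iterations.

Let $G$ be a continuous mapping, let $G(x)\ne0$, and let $\langle G(x),d\rangle=-\|G(x)\|^2$. The *full step* from $x$ along $d$ is

$$y=x+hd,\qquad x^+=x-\xi G(y),\qquad \xi=-\frac{h\langle G(y),d\rangle}{\|G(y)\|^2}.$$

We regard it as defined only if $\langle G(y),d\rangle<0$. It coincides with Steps 3 and 4, applied to $G$, whenever

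$$\sigma\le\frac{\langle G(y),x-y\rangle}{\|x-y\|^2}. \tag{2.10}$$

Put

$$m=\lceil h^{-1/11}\rceil,\qquad N=nm,\qquad\theta=mh.$$

As $h\to0$, we have $m\to\infty$ and $m^{11}h\to1$. The *block* with starting point $x_0$ and coefficients $c=(c_0,\dots,c_{n-1})$ consists of $N$ full steps along

$$d_k=\lambda_kp_k,\qquad p_k=\sum_{0\le j\le k/m}c_jG(x_{jm}),\qquad \lambda_k=-\frac{\|G(x_k)\|^2}{\langle G(x_k),p_k\rangle},\qquad 0\le k<N.$$

The block is defined if all these denominators are nonzero and all its full steps are defined. Its first direction is $-G(x_0)$. Its *output* is the vector

$$p_N=p_{N-1}+(-1)^nG(x_N).$$

Let $c^*_j=(-1)^j\binom nj$ for $0\le j<n$, and let $Q$ be the closed ball of radius $1/(2n)$ about $c^*$. Define

$$V=\Bigl(\frac{(-j)^i}{i!}\Bigr)_{0\le i,j<n},\qquad T(x)=\bigl[Ax,\ \theta A^2x,\ \dots,\ \theta^{n-1}A^nx\bigr],$$

with $0^0=1$. The matrix $V$ is a Vandermonde matrix with scaled rows, so it is invertible.

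**Lemma 2.3** *Let $G(x)=Ax$ with $A$ nonsingular. For all small $h$, the block is defined for every $x_0\ne0$ and $c\in Q$. As $h\to0$, uniformly in $x_0$ and $c$,*

$$x_N=x_0-NhAx_0+O(\theta^2\|x_0\|), \tag{2.11}$$

$$p_N=T(x_0)\bigl(V(c-c^*)+o(1)\bigr). \tag{2.12}$$

*Proof* Put $g_k=Ax_k$ and $T=T(x_0)$. By homogeneity, we may assume $\|g_0\|=1$. All constants below depend only on $A$ and $n$.

Let $e_0,\dots,e_{n-1}$ be the standard basis. Let $S$ be the shift with $Se_i=e_{i+1}$ for $i<n-1$ and $Se_{n-1}=0$. The Cayley-Hamilton theorem gives a matrix $M=S+O(\theta)$ with $\theta AT=TM$. Also,

$$Ta=\langle a,e_0\rangle g_0+O(\theta\|a\|)\quad\text{for }a\in R^n. \tag{2.13}$$

As long as the steps are defined, $g_{k+1}=g_k-\xi_kA(g_k+h\lambda_kAp_k)$. Hence $g_k=Ta_k$ and $p_k=Tb_k$, where $a_0=e_0$ and, for $k<N$,

$$b_k=\sum_{0\le j\le k/m}c_ja_{jm},\qquad a_{k+1}=a_k-\frac{\xi_k}{mh}M\Bigl(a_k+\frac{\lambda_k}{m}Mb_k\Bigr). \tag{2.14}$$

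We compare $a_k$ with $\bar a_k=(I-S/m)^ke_0$. For $k\le N$, we have $\|\bar a_k\|\le\exp(n)$ and $\langle\bar a_k,e_0\rangle=1$. Since $\sum_{j\le l}c^*_j=(-1)^l\binom{n-1}{l}$, every $c\in Q$ satisfies

$$\Bigl|\sum_{j\le l}c_j\Bigr|\ge\frac12\quad(0\le l<n),\qquad\sum_{j<n}|c_j|\le2^n.$$

Suppose that $k<N$, that the first $k$ steps are defined, and that $\|a_i-\bar a_i\|\le2^{-n-2}$ for $i\le k$. Then $a_k$ and $b_k$ are bounded, and their $e_0$-coordinates have modulus at least $1/4$. By (2.13), for small $h$ both $\|g_k\|$ and $|\langle g_k,p_k\rangle|$ lie between positive constants. Thus $\lambda_k=O(1)$ and $d_k=O(1)$. It follows that

$$-\langle Ay_k,d_k\rangle=\|g_k\|^2+O(h),\qquad\|Ay_k\|^2=\|g_k\|^2+O(h).$$

So the next step is defined, and $\xi_k=h(1+O(h))$. Since $h\le\theta=O(1/m)$, (2.14) gives

$$a_{k+1}=(I-S/m)a_k+O(m^{-2}).$$

The same estimate holds at the earlier steps, so

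$$\|a_{k+1}-\bar a_{k+1}\|\le N\exp(n)\,O(m^{-2})=O(1/m).$$

For small $h$, this is at most $2^{-n-2}$. By induction, the block is defined and $a_k=\bar a_k+O(1/m)$ for all $k\le N$.

Consequently, $a_{jm}=\exp(-jS)e_0+o(1)$ for $0\le j\le n$. The vectors $\exp(-jS)e_0$ with $j<n$ are the columns of $V$, and

$$\sum_{j=0}^n(-1)^j\binom nj\exp(-jS)=(I-\exp(-S))^n=0.$$

Therefore $b_{N-1}+(-1)^na_N=V(c-c^*)+o(1)$, which proves (2.12).

Finally, $x_{k+1}-x_k=-hg_k+O(h^2)$. This gives $g_k=g_0+O(\theta)$, and summation gives (2.11). □

We can now construct the cycle. Short steps carry the iterate out of a half-space supplied by Lemma 2.2. One step corrects their sideways drift, and a last step, with a distant trial point, projects the iterate back to its starting position.

**Theorem 2.2** *Assume (A1) and (A3), and suppose that (1.2) fails. There is $h_0>0$ with the following property. For every $h\in(0,h_0]$ there are $t_0,C_1,C_2>0$ such that, whenever*

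$$t\ge t_0,\qquad0<\sigma\le C_1/t,\qquad0<\rho<1,$$

*Algorithm 2.1 has a cycle of period $2n\lceil h^{-1/11}\rceil+2$ with $\|x_k\|\le C_2/t$ for all $k$.*

*Proof* We divide the proof into five parts.

*Part 1: the base point.* Since $A^\top$ is nonderogatory, its real eigenvectors lie on finitely many lines. Choose $\bar y$ outside these lines, together with $u$, $y(s)$ and $u(s)$, by Lemma 2.2.

Call $x$ a *generating vector* if $x,Ax,\dots,A^{n-1}x$ are linearly independent. Since $A$ is nonsingular, this is equivalent to the invertibility of $T(x)$. For a nonderogatory matrix, the other vectors form a finite union $E$ of proper invariant subspaces. These are the kernels of $(\chi/\pi)(A)$, where $\pi$ runs through the irreducible real factors of the characteristic polynomial $\chi$.

The hyperplane $(A^\top\bar y)^\perp$ is not invariant under $A$, because $\bar y$ is not an eigenvector of $A^\top$. So it is contained in none of these subspaces, and it contains a generating vector $z$. Put

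$$\bar x=A^{-1}u+m^3hz,\qquad\ell=\langle u,\bar x\rangle.$$

Then $\langle A\bar x,\bar y\rangle=0$. For small $h$, we have $\ell>0$ because $\langle u,A^{-1}u\rangle>0$. There is also $\kappa>0$ such that, for small $h$,

$$\operatorname{dist}(\bar x,E)\ge\kappa m^3h. \tag{2.15}$$

Indeed, if one of the subspaces contains $A^{-1}u$, its distance from $\bar x$ is $m^3h$ times its distance from $z$. Otherwise, its distance from $\bar x$ has a positive limit.

*Part 2: a family of paths.* For small $\eta>0$, put

$$G_\eta(x)=F(\eta x)/\eta,\qquad\bar y_\eta=y(\eta\ell),\qquad u_\eta=u(\eta\ell).$$

For $\eta=0$, put $G_0(x)=Ax$, $\bar y_0=\bar y$ and $u_0=u$. By differentiability, $G_\eta\to G_0$ uniformly on bounded sets. A run for $G_\eta$, multiplied by $\eta$, is a run for $F$ with the same parameters and the same $\beta_k$.

Let

$$\Omega=Q\times Q\times\{w\in u^\perp\mid\|w\|\le1\}\times[-1,1].$$

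For $\omega=(c,c',w,\mu)\in\Omega$, form the following path for $G_\eta$.

(a) Let $x_0$ be the orthogonal projection of $\bar x+m^2h\mu\bar y$ onto the hyperplane $\langle u_\eta,x\rangle=\ell$.

(b) Perform the block with coefficients $c$ from $x_0$ to $x_N$. Call its output $p$.

(c) With $g=G_\eta(x_N)$, take the full step to $x_{N+1}$ along

$$d_N=-g+m^5\Bigl(w-\frac{\langle g,w\rangle}{\|g\|^2}g\Bigr).$$

(d) Perform the block with coefficients $c'$ from $x_{N+1}$ to $X=x_{2N+1}$. Call its output $p'$.

*Part 3: the linear path.* Let $\eta=0$. The estimates in this part refer to $h\to0$ and are uniform on $\Omega$.

Since $u\perp\bar y$, we have $x_0=\bar x+m^2h\mu\bar y$, and so $Ax_0=u+O(m^3h)$. By Lemma 2.3, the first block is defined and

$$x_N-x_0=-Nhu+O(m^4h^2).$$

In (c), we have $g=u+O(m^3h)$ and $\langle g,w\rangle=O(m^3h)$. Hence

$$d_N=m^5w+O(1),\qquad h\|d_N\|^2=o(1),\qquad Ay_N=u+m^5hAw+O(m^3h).$$

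In particular,

$$-\langle Ay_N,d_N\rangle=\|g\|^2-h\langle Ad_N,d_N\rangle=1+o(1).$$

So this step is defined, $\xi_N=h(1+o(1))$, and

$$x_{N+1}-x_N=-\xi_Nu-m^5h^2(Aw+o(1)).$$

Again $Ax_{N+1}=u+O(m^3h)$, so the second block is defined and obeys the same estimate as the first. Adding the three displacements gives

$$X-x_0=-(2Nh+\xi_N)u-m^5h^2(Aw+o(1)). \tag{2.16}$$

Thus, for small $h$, we have $\langle u,x_0-X\rangle>0$ and $AX\ne0$. Since $X-x_0=O(mh)$,

$$\langle AX,\bar y\rangle=m^2h\bigl(\mu\langle A\bar y,\bar y\rangle+o(1)\bigr). \tag{2.17}$$

The points $x_0$ and $x_{N+1}$ lie within $O(m^2h)$ of $\bar x$. By (2.15), both $T(x_0)$ and $T(x_{N+1})$ are invertible for small $h$.

*Part 4: the closing equations.* Let

$$\Pi_\eta v=v-\frac{\langle u,v\rangle}{\langle u,u_\eta\rangle}u_\eta$$

be the projection onto $u^\perp$ along $u_\eta$. The operator $B=\Pi_0A|_{u^\perp}$ on $u^\perp$ is invertible, since $\langle Bw,w\rangle=\langle Aw,w\rangle>0$ for $w\ne0$. For $\varepsilon\ge0$, define $\Phi=(\Phi_1,\Phi_2,\Phi_3,\Phi_4)$ on $\Omega$ by

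$$
\begin{aligned}
\Phi_1&=V^{-1}T(x_0)^{-1}(p-\varepsilon w),\\
\Phi_2&=V^{-1}T(x_{N+1})^{-1}\bigl(p'-\varepsilon(\bar y_\eta-\eta X)\bigr),\\
\Phi_3&=-(m^5h^2)^{-1}B^{-1}\Pi_\eta(X-x_0),\\
\Phi_4&=\frac{\langle G_\eta(X),\bar y_\eta-\eta X\rangle+\eta h\|G_\eta(X)\|^2}{m^2h\langle A\bar y,\bar y\rangle}.
\end{aligned}
$$

Put $\omega^*=(c^*,c^*,0,0)$. For $\eta=\varepsilon=0$, formulas (2.12), (2.16) and (2.17) give

$$\Phi(\omega)=\omega-\omega^*+o(1)\quad\text{as }h\to0.$$

Choose $h_0$ so that, for $h\le h_0$, the conclusions of Parts 1 and 3 hold and this error is at most $1/(4n)$. From now on, $h\le h_0$ is fixed.

At $\eta=0$, the denominators, the determinants of $T(x_0)$ and $T(x_{N+1})$, and the quantities required to be positive are continuous and nonzero on the compact set $\Omega$. Induction over the $2N+1$ steps therefore shows that, for small $\eta$, the path is defined and continuous on $\Omega$. Its points, directions and outputs converge uniformly to those of the linear path as $\eta\to0$. Hence we can fix $\varepsilon>0$ and $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the mapping $\Phi$ is continuous and

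$$\|\Phi(\omega)-(\omega-\omega^*)\|\le\frac1{2n}\quad\text{on }\Omega.$$

After decreasing $\eta_0$, we also have the following bounds, uniformly in $\omega$ and $\eta$. The points of the path, and the vectors $p_k$ and numbers $\lambda_k$ of both blocks, are bounded. Each of $\|G_\eta(x_k)\|$, $\|F(\bar y_\eta)\|$ and $\langle u_\eta,x_0-X\rangle$ has a positive lower bound. So does the quotient in (2.10) at each of the $2N+1$ steps.

The compact convex set $\Omega$ contains the ball of radius $1/(2n)$ about $\omega^*$ in $R^n\times R^n\times u^\perp\times R$. Thus $\omega\mapsto\omega-\Phi(\omega)$ maps $\Omega$ into itself. By Brouwer's theorem, $\Phi$ has a zero. With $Y=\bar y_\eta/\eta$, the corresponding path satisfies

$$p=\varepsilon w,\qquad p'=\varepsilon\eta(Y-X), \tag{2.18}$$

$$X-x_0\in\operatorname{span}\{u_\eta\},\qquad\langle G_\eta(X),Y-X\rangle=-h\|G_\eta(X)\|^2. \tag{2.19}$$

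*Part 5: the cycle and its parameters.* At $X$, take $d_{2N+1}=(Y-X)/h$. By (2.19), this direction satisfies (2.5) for $G_\eta$. Its first trial point is $Y$, and

$$G_\eta(Y)=-\eta^{-1}\|F(\bar y_\eta)\|u_\eta,\qquad\langle u_\eta,Y\rangle=\ell=\langle u_\eta,x_0\rangle.$$

Consequently,

$$\frac{\langle G_\eta(Y),X-Y\rangle}{\|X-Y\|^2}=\eta\,\frac{\|F(\bar y_\eta)\|\langle u_\eta,x_0-X\rangle}{\|\bar y_\eta-\eta X\|^2},$$

which is at least a positive constant times $\eta$. So the full step is defined. It projects $X$ orthogonally onto the hyperplane $\langle u_\eta,x\rangle=\ell$, and by (2.19) the result is $x_0$. There is $C_3>0$, independent of $\eta$, such that all $2N+2$ steps satisfy (2.10) when $\sigma\le C_3\eta$.

It remains to verify (2.7). Each direction is a multiple of $G_\eta(x_k)$ plus a multiple $v$ of the preceding direction, as follows.

- At the first step of a block, $v=0$.
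- At any other step of a block, $v=\lambda_kp_{k-1}$, in the notation of that block.
- In (c), the first equation in (2.18) gives $v=m^5\varepsilon^{-1}p_{N-1}$, with $p_{N-1}$ taken from the first block.
- At the last step, the second equation in (2.18) gives $v=(\varepsilon\eta h)^{-1}p_{N-1}$, with $p_{N-1}$ taken from the second block.

In all cases, $\|v\|\le(C_4/\eta)\|G_\eta(x_k)\|$ for a constant $C_4$ independent of $\eta$. On returning to $x_0$, choose $\beta_k=0$ and repeat the same steps. This gives a cycle for $G_\eta$ whenever $t\ge C_4/\eta$ and $\sigma\le C_3\eta$.

Finally, put $t_0=C_4/\eta_0$ and $C_1=C_3C_4$. For $t\ge t_0$, take $\eta=C_4/t$. Multiplying the cycle by $\eta$ gives a cycle for $F$ in a ball of radius $C_2/t$, with $C_2$ independent of $t$. □

For fixed $h$ and $\rho$, define the *radius of guaranteed convergence* $R(t)$ as the supremum of those $r$ for which every run of Algorithm 2.1 with $\|x_0\|\le r$ is successful, for every $\sigma>0$.

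**Corollary 2.1** *Under (A1) and (A3), the following statements are equivalent:*

(i) *the Minty inequality (1.2) holds;*

(ii) *all runs of Algorithm 2.1, for all parameters, are successful;*

(iii) *Algorithm 2.1 has no cycle for any choice of parameters.*

*If they hold, then $R(t)=\infty$. If they fail, then for every $h\in(0,h_0]$ and $\rho\in(0,1)$ there are $C_0,C_2>0$ such that*

$$\frac{C_0}{t}\le R(t)\le\frac{C_2}{t}\quad\text{for all large }t.$$

*Proof* Lemma 2.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Theorem 2.2 shows that (iii) implies (i), and it gives the upper bound on $R(t)$. By (A3), there are $r_1,L>0$ such that $\langle F(x),x\rangle\ge0$ and $\|F(x)\|\le L\|x\|$ for $\|x\|\le r_1$. Lemma 2.1 then gives

$$R(t)\ge\frac{r_1}{1+hL(1+2t)},$$

which is the lower bound. □

None of the cycles above uses backtracking, and each has finitely many distinct steps. Hence, after decreasing $\sigma$, they remain cycles if the right-hand side of (2.3) is multiplied by $\|F(x_k+\alpha d_k)\|$ or by its truncation to an interval, as in [7].

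## 3 Examples

We apply the results to two problems and then examine the assumptions. All conclusions in this section are analytic.

**Problem 1** Let $F=\nabla f$, where $f$ is the Rosenbrock function

$$f(x_1,x_2)=100(x_2-x_1^2)^2+(1-x_1)^2.$$

The only zero is $x^*=(1,1)^\top$, and

$$A=\begin{pmatrix}802&-400\\-400&200\end{pmatrix}$$

is positive definite with distinct eigenvalues. At $y=(-1/2,1)^\top$, we have $\langle F(y),y-x^*\rangle=-441/2$. By Theorem 2.2, members of the family cycle arbitrarily close to $x^*$, in a region where $f$ is strongly convex.

**Problem 2** Let (A1) and (A3) hold at $x^*=0$. Suppose that $F$ has a second zero $\hat x$, with a nonsingular Jacobian $\hat A$. For $y=\hat x-s\hat A^{-1}\hat x$,

$$\langle F(y),y\rangle=-s\|\hat x\|^2+o(s)\quad\text{as }s\to0.$$

So (1.2) fails. The existence of a second regular solution, however distant, is enough to produce cycles near the first.

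**Problem 3** The restriction $n\ge2$ cannot be removed. For $n=1$, take $F(x)=x^3-x$ and $x^*=1$. Then $F'(x^*)=2$, and (1.2) fails at $y=-1/2$. In one variable, $d_k=-F(x_k)$ and $x_{k+1}=y_k$, and (2.3) keeps the sign of $F(x_k)$ constant. A run is therefore decreasing in $\{F>0\}\subset(-1,\infty)$ or increasing in $\{F<0\}\subset(-\infty,1)$. It converges, so $\alpha_k|d_k|\to0$. The last part of the proof of Lemma 2.1 shows that it is successful.

Nor can the word "nonderogatory" be deleted from the assumptions of Theorem 2.2. In any dimension, let $F(x)=x$ on the unit ball, and let $h<1$. A run starting in this ball stays on the segment $[0,x_0]$, with $d_k=-x_k$ for every choice of $\beta_k$, and converges geometrically. Hence $R(t)\ge1$ for all $t$, whatever $F$ does outside the ball.

**Problem 4** For $F(x)=Ax$ with any nonsingular $A$, statements (i) and (ii) of Corollary 2.1 are equivalent without (A3). By Lemma 2.1, it suffices to find a divergent run when $\langle Ae,e\rangle<0$ for some unit vector $e$.

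Suppose first that $e$ can be chosen with $\langle A^2e,e\rangle\ne0$, and let $\sigma=-\langle Ae,e\rangle$. At any $x$ with $\langle Ax,e\rangle\ne0$, take

$$d=\lambda e,\qquad\lambda=-\|Ax\|^2/\langle Ax,e\rangle.$$

Then (2.5) holds, the first trial point is accepted, and $|\lambda|\ge\|Ax\|$. As $h\to\infty$, uniformly in $x$,

$$x^+=h\lambda\Bigl(\frac{\langle Ae,e\rangle}{\|Ae\|^2}Ae+O(1/h)\Bigr).$$

For large $h$, we get $\|x^+\|\ge2\|x\|$ and $|\langle Ax^+,e\rangle|\ge\gamma\|Ax^+\|$ with a constant $\gamma>0$. By (2.7), the next direction of the same form is admissible with $t=1/\gamma$. The run starting at $x_0=A^{-1}e$ thus diverges.

Otherwise, $\langle A^2x,x\rangle$ vanishes on an open set, so $A^2$ is skew-symmetric. Then $A$ is diagonalizable over the complex numbers, and its eigenvalues satisfy $|\operatorname{Re}\nu|=|\operatorname{Im}\nu|>0$. If all had positive real part, distinct eigenvalues would have distinct squares. The matrix $A$ would be a polynomial in $A^2$, hence normal, and $A+A^\top$ would be positive definite. So some eigenvalue $\nu$ has negative real part.

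On a corresponding real invariant plane, $A=(\operatorname{Re}\nu)I+bA^2$ with $b$ real. After an isometric identification of this plane with the complex numbers, $A$ is multiplication by $\nu$. With $\beta_k=0$ and small $h,\sigma$, every step multiplies the iterate by the same number $1-h\nu+O(h^2)$. Its modulus exceeds one, so the run diverges.

## 4 Conclusion

We showed that, under (A1) and (A3), the Minty inequality is necessary as well as sufficient for the convergence of the whole family of Feng, Sun and Wang. When it fails and the initial step-size is small, the radius of guaranteed convergence is of exact order $1/t$. For general directions satisfying (2.5) and (2.6), the equivalence holds under (A1) and (A2), without differentiability.

These results concern the family as a whole. They do not assert that a particular formula for $\beta_k$, with fixed parameters, fails on every mapping that violates (1.2). It remains open whether the equivalence for Algorithm 2.1 extends to nonlinear mappings whose Jacobian at the solution is derogatory or has a symmetric part that is not positive definite.
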